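\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}

\title{The Unbiased Game Generates Traveling Waves in\\ Negatively Biased Spatial Rock-Paper-Scissors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Griffin, Mummah and deForest used Hopf's theorem to show that the one-dimensional infinite population spatial replicator for rock-paper-scissors has periodic traveling waves when the bias lies in $(-2,0)$. We give an elementary proof by writing the waves down. Differentiating the unbiased, aspatial replicator equation once shows that each of its closed orbits is, after rescaling, a wave profile for the biased spatial equation. No linearization or bifurcation theory is needed. All of these waves move at exactly the Hopf speed, and they realize every wavelength above the Hopf wavelength. None of them solves the finite population equation.
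\end{abstract}

\section{Introduction}
The replicator equation is a standard model of selection in a well-mixed population playing a matrix game \cite{HS98}. Vickers \cite{V89} brought space into the model through a diffusion term, and Durrett and Levin \cite{DL94} studied a two-strategy version that also tracks the size of the population. Griffin, Mummah and deForest \cite{GMD20} extended the second model to arbitrary payoff matrices. They refer to the two models as the infinite and the finite population spatial replicator. Traveling waves in these models have since been studied for two strategies \cite{G23}, for higher order interactions \cite{GFW23} and for longer cycles of strategies \cite{VG26}.

The main theorem of \cite{GMD20} concerns the rock-paper-scissors (RPS) game with bias $a$:
\begin{equation}
\bA=\begin{bmatrix}0&-1&1+a\\ 1+a&0&-1\\ -1&1+a&0\end{bmatrix}.
\label{eqn:A}
\end{equation}
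In an infinite population on the line, the vector $\bu(x,t)$ of strategy proportions satisfies:
\begin{equation}
\bu_t-D\bu_{xx}=\bff(\bu),\qquad f_j(\bu)=u_j\left((\bA\bu)_j-\bu^T\bA\bu\right).
\label{eqn:Infinite}
\end{equation}
The theorem says that for $D>0$ and $-2<a<0$ there is a constant amplitude traveling wave, that is, a solution $\bW(x-ct)$ with $\bW$ periodic and nonconstant. The proof in \cite{GMD20} linearizes the six-dimensional system for $(\bW,\bW')$ and finds a pair of imaginary eigenvalues at the speed:
\begin{equation}
\tilde c=(2+a)\sqrt{\frac{D}{-2a}}.
\label{eqn:Speed}
\end{equation}
It then checks transversality and invokes Hopf's theorem, which supplies waves of small amplitude with speeds near $\tilde c$. The later papers \cite{GFW23,VG26} take the same route.

In this paper we replace that argument by a formula. For $D>0$ and $-2<a<0$, and for any solution $\bw$ of the unbiased, aspatial RPS replicator on the simplex, the function:
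\begin{displaymath}
\bu(x,t)=\bw\left(\left(1+\frac a2\right)t-\sqrt{\frac{-a}{2D}}\;x\right)
\end{displaymath}
solves \eqref{eqn:Infinite}. The nonconstant interior solutions $\bw$ are periodic, so the theorem follows, with speed exactly $\tilde c$ and with no restriction to small amplitude. The whole proof is in Section~\ref{sec:Wave}.

For the same parameters we then show: (i) these waves fill an explicit center manifold for the Hopf bifurcation of \cite{GMD20}, (ii) they realize every wavelength greater than $2\pi\sqrt{6D/(-a)}$, and (iii) none of them solves the finite population equation. We do not address stability, which is examined numerically in \cite{GMD20}. Related constructions, including earlier uses of a first order equation for a wave profile, are discussed in Appendix~\ref{sec:Related}.

\section{Model}
We recall how the two models are obtained in \cite{GMD20}. As in that paper, the passage to the limit is formal. Our proofs use only the resulting differential equations.

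Let $U_j(x,t)$ be the size of the population playing strategy $j$ in a game with an arbitrary payoff matrix $\bA$. Put $M=\sum_jU_j>0$ and $u_j=U_j/M$. Let a bar denote the average over the two sites $x\pm\Delta x$, let $\beta\in(0,1]$ be the probability of migration and let $\alpha=1-\beta$. The mean-field update of the cellular automaton in \cite{GMD20} is:
\begin{displaymath}
U_j(x,t+\Delta t)=\alpha U_j+\beta\bar U_j+\Delta t\left(\alpha U_j(\bA\bar\bu)_j+\beta\bar U_j(\bA\bu)_j\right).
\end{displaymath}
For smooth $h$ we have $\bar h=h+\tfrac12\Delta x^2h_{xx}+O(\Delta x^4)$. With $\beta\Delta x^2=2D\Delta t$, the terms of order $\Delta t$ give $\mathcal LU_j=U_j(\bA\bu)_j$, where $\mathcal L=\partial_t-D\partial_x^2$. Summing over $j$ and using the product rule $\mathcal L(M\bu)=M\mathcal L\bu+\bu\,\mathcal LM-2DM_x\bu_x$ yields the finite population spatial replicator:
\begin{equation}
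\left\{
\begin{aligned}
\bu_t-D\bu_{xx}&=\bff(\bu)+2D\frac{M_x}{M}\bu_x\\
M_t-DM_{xx}&=M\,\bu^T\bA\bu.
\end{aligned}
\right.
\label{eqn:Finite}
\end{equation}
When $M\to\infty$ with $M_x$ bounded, the advection term drops out and \eqref{eqn:Infinite} remains. Throughout, solutions are classical, $\bu$ takes values in the unit simplex, and $M>0$.

\section{One Dimensional Rock-Paper-Scissors}
From now on $\bA$ is the matrix \eqref{eqn:A}, with $-2<a<0$, and $D>0$. Write a point of the simplex as $\bu=\langle r,p,s\rangle$, and let $q=rp+ps+sr$ and $\bu^*=\langle\tfrac13,\tfrac13,\tfrac13\rangle$. Then $\bu^T\bA\bu=aq$ and:
\begin{equation}
f_1=r\left((1+a)s-p-aq\right)=\left(1+\frac a2\right)r(s-p)+\frac a2\,r(s+p-2q).
\label{eqn:Split}
\end{equation}
The other two components are obtained by permuting $r,p,s$ cyclically.

\subsection{Traveling Wave Solutions}\label{sec:Wave}
Let $\bw(\tau)=\langle r,p,s\rangle$ solve the unbiased, aspatial replicator equation:
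\begin{equation}
\dot r=r(s-p),\qquad \dot p=p(r-s),\qquad \dot s=s(p-r).
\label{eqn:Unbiased}
\end{equation}
Its interior orbits are closed, by a classical argument \cite{ML75,HS98} that we include. Both $r+p+s$ and $rps$ are conserved. On the open simplex, $\log(rps)$ is strictly concave with its maximum at $\bu^*$, so $rps$ decreases strictly from $\tfrac1{27}$ to $0$ along each segment from $\bu^*$ to the boundary. Hence for $0<K<\tfrac1{27}$ the set:
\begin{displaymath}
\Gamma_K=\{\langle r,p,s\rangle : r,p,s>0,\ r+p+s=1,\ rps=K\}
\end{displaymath}
is an invariant simple closed curve. It avoids $\bu^*$, the only interior rest point, and is therefore a periodic orbit.

Now differentiate the first equation of \eqref{eqn:Unbiased} and use $r+p+s=1$:
\begin{equation}
\begin{aligned}
\ddot r&=r\left((s-p)^2+s(p-r)-p(r-s)\right)\\
&=r\left((s+p)(r+p+s)-2q\right)=r(s+p-2q).
\end{aligned}
\label{eqn:Second}
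\end{equation}
(Both long brackets expand to $s^2+p^2-rs-rp$.) Thus the two terms on the right of \eqref{eqn:Split} are multiples of $\dot r$ and $\ddot r$. By cyclic symmetry:
\begin{equation}
\bff(\bw)=\left(1+\frac a2\right)\dot\bw+\frac a2\,\ddot\bw.
\label{eqn:Key}
\end{equation}
Finally, set:
\begin{equation}
\bu(x,t)=\bw\left(\left(1+\frac a2\right)t-kx\right),\qquad k=\sqrt{\frac{-a}{2D}}.
\label{eqn:Wave}
\end{equation}
Then $\bu_t=(1+\tfrac a2)\dot\bw$ and $-D\bu_{xx}=\tfrac a2\ddot\bw$, so \eqref{eqn:Key} is exactly \eqref{eqn:Infinite}. The speed of this wave is $(1+\tfrac a2)/k=\tilde c$. We have proved the main theorem.

\begin{theorem}\label{thm:Main}
Let $D>0$ and $-2<a<0$. For every $K\in(0,\tfrac1{27})$ and every solution $\bw$ of \eqref{eqn:Unbiased} on $\Gamma_K$, formula \eqref{eqn:Wave} defines a nonconstant periodic traveling wave of the infinite population spatial replicator \eqref{eqn:Infinite} with payoff matrix \eqref{eqn:A}. Its components are positive and sum to one, and its speed is $\tilde c$. \qed
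\end{theorem}

The curves $\Gamma_K$ fill the open simplex apart from $\bu^*$, so the waves range from arbitrarily small oscillations to oscillations that come arbitrarily close to the three pure strategies. Replacing $x$ by $-x$ gives waves of speed $-\tilde c$. The assumption $a>-2$ serves only to make $\tilde c$ positive.

\subsection{The Hopf Bifurcation}\label{sec:Hopf}
Theorem~\ref{thm:Main} required no spectral information. We recover that information here because it is part of what is established in \cite{GMD20}. A profile $\bW(z)$, with $z=x-ct$, satisfies:
\begin{equation}
D\bW''+c\bW'+\bff(\bW)=\mathbf 0,
\label{eqn:Profile}
\end{equation}
which we regard as a first order system for $(\bW,\bW')\in\mathbb R^6$. Its eigenvalues at $(\bu^*,\mathbf 0)$ are the roots of:
\begin{equation}
D\lambda^2+c\lambda+\mu=0,
\label{eqn:Char}
\end{equation}
where $\mu$ runs over the eigenvalues of the Jacobian $\mathbf J$ of $\bff$ at $\bu^*$.

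Let $\mathbf 1=\langle1,1,1\rangle$. Since $\bff(y\mathbf 1)=ay^2(1-3y)\mathbf 1$, one eigenvalue of $\mathbf J$ is $\mu=-a/3>0$. For $c>0$ it contributes two roots with negative real part. On the plane $\mathbf 1^\perp$ the derivative of $q$ at $\bu^*$ vanishes, so $\mathbf J$ acts there as the circulant matrix $\bA/3$. The remaining eigenvalues are therefore:
\begin{displaymath}
\mu=-\frac a6\mp i\,\frac{2+a}{2\sqrt3}=D\omega^2\mp i\tilde c\,\omega,\qquad\text{where }\omega=\frac{k}{\sqrt3}.
\end{displaymath}
At $c=\tilde c$ they contribute the roots $\pm i\omega$ and $-\tilde c/D\mp i\omega$. Differentiating \eqref{eqn:Char} at $\lambda=i\omega$ gives:
\begin{displaymath}
\operatorname{Re}\frac{d\lambda}{dc}=\operatorname{Re}\frac{-i\omega}{\tilde c+2iD\omega}=\frac{-2D\omega^2}{\tilde c^{\,2}+4D^2\omega^2}<0.
\end{displaymath}

Write \eqref{eqn:Unbiased} as $\dot\bw=\bg(\bw)$. The profiles in Theorem~\ref{thm:Main} are $\bW(z)=\bw(-kz)$. Hence for $c=\tilde c$ the surface:
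\begin{displaymath}
\mathcal C=\{(\bW,-k\bg(\bW)) : \bW\text{ in the open simplex}\}
\end{displaymath}
is invariant, and the flow on it is $\bW'=-k\bg(\bW)$. The computation of $\mu$ with $a=0$ shows that $\bg$ has eigenvalues $\pm i/\sqrt3$ on $\mathbf 1^\perp$ at $\bu^*$. So the flow on $\mathcal C$ has eigenvalues $\pm i\omega$, and $\mathcal C$ is tangent to the center eigenspace. This proves the following.

\begin{proposition}\label{prop:Hopf}
Let $D>0$ and $-2<a<0$. At $c=\tilde c$, the rest point $(\bu^*,\mathbf 0)$ of \eqref{eqn:Profile} has four eigenvalues with negative real part and a simple pair $\pm i\omega$, which crosses the imaginary axis transversally as $c$ varies. At this speed $\mathcal C$ is a center manifold, and every orbit on it other than the rest point is periodic. \qed
\end{proposition}

The bifurcation is thus degenerate. A whole family of closed orbits appears at the single speed $\tilde c$, and none of them is isolated.

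\subsection{Waves on a Circle}
The simulations in \cite{GMD20} take place on a circle of length $2\pi$, so it is natural to ask which wavelengths occur. Let $T(K)$ be the least period of \eqref{eqn:Unbiased} on $\Gamma_K$. The wave \eqref{eqn:Wave} then has least spatial period $T(K)/k$. For $y=1/r$ we have $\dot y=-y(s-p)$, and hence:
\begin{displaymath}
\dot y^2=y^2\left((s+p)^2-4sp\right)=(y-1)^2-4Ky^3=:P(y).
\end{displaymath}
Since $P(0)>0$, $P(1)<0$ and $P(3)>0$, the roots of $P$ satisfy $0<y_1<1<y_2<3<y_3$. The line $p=s$ cuts $\Gamma_K$ into two arcs. On each arc $y>1$ is strictly monotone and $\dot y$ vanishes at the ends, so $y$ runs between $y_2$ and $y_3$. The substitution $y=y_2+(y_3-y_2)\sin^2\theta$ gives:
\begin{displaymath}
T(K)=2\int_{y_2}^{y_3}\frac{dy}{\sqrt{P(y)}}
=2\int_0^{\pi/2}\frac{d\theta}{\sqrt{K(y_2-y_1)+K(y_3-y_2)\sin^2\theta}}.
\end{displaymath}
This is continuous in $K$. As $K\to\tfrac1{27}$ the roots tend to $\tfrac34,3,3$, so $T\to2\pi\sqrt3$. Because $y_1+y_2+y_3=1/(4K)$, the last radicand is at most $3K+\theta^2/4$, so $T\to\infty$ as $K\to0$. The intermediate value theorem now yields the following.

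\begin{proposition}\label{prop:Length}
Let $D>0$ and $-2<a<0$. Every $L>2\pi/\omega=2\pi\sqrt{6D/(-a)}$ is the least spatial period of one of the waves in Theorem~\ref{thm:Main}. \qed
\end{proposition}

For the values $a=-\tfrac45$ and $D=\tfrac1{12}$ used in \cite{GMD20}, the threshold is $2\pi\sqrt{5/8}<2\pi$. The circle in those simulations therefore carries an exact wave of speed $\tilde c=\tfrac12\sqrt{3/10}$.

\subsection{Behavior in a Finite Population}
Suppose that a wave $\bu$ from Theorem~\ref{thm:Main}, together with some $M>0$, solves \eqref{eqn:Finite} for all $x$ during an open interval of time. Subtracting \eqref{eqn:Infinite} gives $M_x\bu_x=\mathbf 0$. Since $\bu_x=-k\bg(\bu)$ never vanishes, $M_x\equiv0$. Then $aq=M_t/M$ does not depend on $x$, so $q$ is constant on $\Gamma_K$. The coordinates of every point of $\Gamma_K$ are now roots of the single cubic $X^3-X^2+qX-K$. This is impossible, because $\Gamma_K$ is infinite.

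Next suppose that $\bu=\bW(x-ct)$ and $M=m(x-ct)>0$ form any solution of \eqref{eqn:Finite} for which the pair $(\bW,m)$ is periodic. Integrating $Dm''+cm'+aqm=0$ over a period gives $\int qm\,dz=0$. On the simplex $q\ge0$, with equality only at the vertices. Hence $\bW$ is a vertex at every $z$, and by continuity it is constant. We conclude:

\begin{proposition}\label{prop:Finite}
Let $D>0$ and $-2<a<0$. No wave from Theorem~\ref{thm:Main} solves \eqref{eqn:Finite}, whatever the positive function $M$. Moreover, if the pair $(\bu,M)$ is a periodic traveling wave of \eqref{eqn:Finite}, then $\bu$ is a constant pure strategy. \qed
\end{proposition}

The second statement needs $M$ to travel without decay. Appendix~\ref{sec:Decay} shows that this restriction cannot be removed.

\section{Conclusion}
Along an orbit of the unbiased RPS replicator, the biased replicator field is a fixed linear combination of the velocity and the acceleration. For negative bias, the time derivative can supply the first term and diffusion the second. This proves the traveling wave theorem of \cite{GMD20} for all $D>0$ and $-2<a<0$, and it identifies the profiles and their common speed.

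We have not shown that these waves are stable, or that they are the only periodic waves of \eqref{eqn:Infinite}. The explicit profiles may help with the first question. It would also be interesting to know whether \eqref{eqn:Key} has a counterpart for the longer cycles studied in \cite{VG26}.

\appendix
\section{Relation to Other Traveling Wave Constructions}\label{sec:Related}
The bifurcation approach to small wave trains near an unstable focus goes back to Kopell and Howard \cite{KH73}. They also found exact waves in $\lambda$--$\omega$ systems, where a continuous rotational symmetry makes the profiles circles. Equation \eqref{eqn:Infinite} has only a threefold rotational symmetry. Postlethwaite and Rucklidge \cite{PR17,PR19} study a different spatial RPS model, not confined to the simplex, and follow its waves from a Hopf bifurcation to a heteroclinic cycle.

The closest work is \cite{GMD20} itself, where the existence theorem, the speed \eqref{eqn:Speed} and the spectral part of Proposition~\ref{prop:Hopf} first appear. Griffin, Feng and Wu \cite{GFW23} apply the same method to a model with higher order interactions and also compute a first Lyapunov coefficient. Visomirski and Griffin \cite{VG26} apply it to cycles of five and six strategies.

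Looking for a wave whose profile satisfies a first order equation is an established way to find exact solutions; see Rodrigo and Mimura \cite{RM00,RM01}. The closed orbits of \eqref{eqn:Unbiased} and their description by elliptic integrals are also known; see \cite{ML75,HS98} and, for a recent account, \cite[Section 2.3]{SZN26}. The contribution of the present paper is the identity \eqref{eqn:Key} and its use to solve \eqref{eqn:Infinite}, which to our knowledge have not appeared before.

\section{Waves in a Collapsing Population}\label{sec:Decay}
We show that, for $D>0$ and $-2<a<0$, the proportions in \eqref{eqn:Finite} can form a nonconstant periodic wave while $M$ decays. Nothing above depends on this appendix, and it is the only place where we use Hopf's theorem \cite{MM76}. We need the following form. Suppose that a smooth one-parameter family of vector fields has a rest point whose only eigenvalues on the imaginary axis, at one parameter value, are a simple nonzero pair crossing the axis transversally. Then there are nonconstant periodic orbits arbitrarily near the rest point, at parameter values arbitrarily near (possibly equal to) that value.

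Put $\bu=\bW(z)$ and $M=e^{\gamma t}m(z)$, with $z=x-ct$, and let $\psi=m'/m$. Then \eqref{eqn:Finite} becomes:
\begin{equation}
D\bW''+(c+2D\psi)\bW'+\bff(\bW)=\mathbf 0,\qquad
D\psi'+D\psi^2+c\psi+aq(\bW)=\gamma.
\label{eqn:Decay}
\end{equation}
Restrict $\bW$ to the plane $r+p+s=1$ and take $\gamma=a/3$. This five-dimensional system has the rest point $(\bW,\bW',\psi)=(\bu^*,\mathbf 0,0)$ for every $c$. Its linearization is block diagonal, with the eigenvalue $-c/D$ and the four eigenvalues that come from $\mathbf 1^\perp$ in Section~\ref{sec:Hopf}. Hopf's theorem therefore gives a small nonconstant periodic orbit with $c$ near $\tilde c$. On it $\bW$ is nonconstant, since otherwise $\psi$ would be a nonconstant periodic solution of a scalar first order autonomous equation.

Let $\psi_0$ be the mean of $\psi$. The system \eqref{eqn:Decay} is unchanged by the substitution:
\begin{displaymath}
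(\psi,\ c,\ \gamma)\mapsto\left(\psi-\psi_0,\ c+2D\psi_0,\ \gamma-c\psi_0-D\psi_0^2\right).
\end{displaymath}
After this substitution $\psi$ has mean zero, so $m=\exp\int\psi\,dz$ is positive and periodic. For a small enough orbit we still have $\gamma<0$. This is the required solution.

\end{document}
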